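# High-Quality Data Has a Critical Mass: A Functional Scaling Law for Memory-Bounded Learners and Every Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarce high-quality data is usually saved for the end of training, a practice that existing theory supports for SGD on the square loss. We study what data order can do for an arbitrary one-pass learner. In Gaussian power-law regression, we prove a functional scaling law for general sequences of label-noise distributions: the number of learned features grows at a rate set by the Fisher information of the noise, smoothed at the learner's current error. A mini-batch gradient method follows this law. No learner with $M$ bits of memory can beat it, up to logarithmic factors and a head start of $\sqrt M$ features. The lower bound is unconditional. When a raw corpus contains rare, unmarked clean samples, the law reveals a critical mass of curated data. Above it, the curated data unlocks the hidden clean samples and the scaling exponent jumps. If the curated data comes last, the jump is lost for every learner in the stated memory range. In one example, the same data gives optimal risk $n^{-1.5}$ with the curated samples first and $n^{-1.04}$ with them last.

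## 1 Introduction

Language models are trained on a large raw corpus and a small curated one, and the curated corpus is commonly held back until the end. The raw corpus is not uniformly bad, however. It contains clean samples that nobody has marked, possibly many more than the curated corpus holds. This leads to a basic question: **how much can a learner extract from data of mixed quality, and how does the answer depend on the order of the data?**

Existing scheduling theory fixes the algorithm. Zhu et al. (2026) add time-varying label noise to the functional scaling law of Li et al. (2025) and optimize the schedule of square-loss SGD. They find that the placement of high-quality data is either immaterial or best late, and that quality does not affect the optimal exponent. Related analyses of SGD treat midtraining (Wen et al., 2026) and synthetic data (Li and Zou, 2026). The expected risk of square-loss SGD depends on centered label noise only through its variance. These results therefore leave open what a better learner could do with the same stream.

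We answer this question for one-pass learners with bounded memory (Section 3). The value of a sample is its *usable information*, which depends on both its noise law and the learner's current risk. Accumulating this quantity along the stream gives upper and lower bounds on the final risk for every order (Theorem 3.1). The lower bound covers all losses, optimizers, batch sizes, online filters and replay buffers that fit in the memory budget.

We then apply the law to the two-level noise model of Zhu et al., with the quality of individual raw samples hidden (Section 4). Clean raw samples become usable only when the model is accurate enough to tell them apart. Curated data can bring the model to that accuracy, after which the raw corpus sustains further learning. Curated data thus acts as a *catalyst*, provided that raw data remains to be read.

The paper makes three contributions. It gives a functional scaling law that bounds all memory-bounded learners. It identifies a critical mass of curated data and a regime in which late placement loses a polynomial factor. It also proves one-pass versions of two conjectured computational thresholds in linear regression.

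## 2 Preliminaries

**Notation.** The stream has $n$ samples, $n$ is sufficiently large, and $L:=\log n$. Constants $C,c>0$, including those in $\asymp$, depend only on parameters declared fixed. We write $\varphi_v$ for the density of $\mathcal N(0,v)$ and $\mathcal I(q):=\int (q')^2/q$ for Fisher information. We use three standard facts about $q=p*\varphi_v$: its Fisher information is nonincreasing in $v$, it satisfies $1/\operatorname{Var}(q)\le\mathcal I(q)\le1/v$, and

$$
\int\big(\sqrt{q(y-a)}-\sqrt{q(y)}\big)^2dy\le a^2\,\mathcal I(q)/4. \tag{1}
$$

### 2.1 Feature-space linear regression

Zhu et al. take Gaussian features with covariance $H$, eigenvalues $\lambda_i\asymp i^{-\beta}$, and a target with $|\theta_i^\star|^2\asymp i^{-1}\lambda_i^{s-1}$. We treat $H$ as known and work in whitened coordinates, with infinitely many features. Then $w^\star:=H^{1/2}\theta^\star$ satisfies $|w_i^\star|^2\asymp i^{-1-\alpha}$, where $\alpha:=s\beta$. Sample $t$ is $(x_t,y_t)$ with

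$$
x_t\sim\mathcal N(0,I),\qquad y_t=\langle w^\star,x_t\rangle+\xi_t .
$$

The risk of $w$ is $E(w):=\|w-w^\star\|^2$.

**Assumption 2.1 (Power-law target).** For a fixed $\alpha>0$, the target lies in $\Theta:=\{w:\ w_i^2\le i^{-1-\alpha}\text{ for all }i\}$.

The targets used in our power-law lower bounds also satisfy $w_i^2\ge c\,i^{-1-\alpha}$.

### 2.2 General data-quality model

**Assumption 2.2 (Label noise).** The $\xi_t$ are independent of each other and of the features. For a fixed $A\ge2$, each $\xi_t$ has a density $p_t\le n^A$ and satisfies $\mathbb E|\xi_t|\le n^A$.

The sequence $(p_1,\dots,p_n)$ is the *data-quality schedule*. It may depend on $n$ and is known to the learner. If $p_t$ is a mixture of clean and noisy components, the learner is not told which component produced $\xi_t$.

The *usable information* of sample $t$ at risk $r$ is

$$
\iota_t(r):=r\,\mathcal I(p_t*\varphi_r)\in(0,1].
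$$

The convolution appears because a model with risk $r$ sees residuals with density $p_t*\varphi_r$.

### 2.3 One-pass learners

An *$M$-bit learner* keeps a state $V_t\in\{0,1\}^M$. It computes $V_t$ from $(V_{t-1},x_t,y_t)$ by an arbitrary measurable rule, and it outputs an estimate $\hat w$ determined by $V_n$. The rules may depend on $t$, on the schedule, and on free randomness. Running time is unrestricted.

## 3 Functional Scaling Law for Memory-Bounded Learners

### 3.1 The scaling law

A model that has learned $d$ features has risk of order $d^{-\alpha}$. Informally, the law states that $d$ grows at rate $\iota_t(d^{-\alpha})$.

To make this precise, define the *level process* with start $d_0>0$ and price $\kappa>0$. Set $d=d_0$ and set a counter to zero. For $t=1,\dots,n$, add $\iota_t(d^{-\alpha})$ to the counter. Whenever the counter reaches $\kappa d$, reset it to zero and double $d$. Let $\mathsf D(d_0,\kappa)$ be the final value of $d$, and put $\Lambda:=L^{12+2\alpha+4/\alpha}$.

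**Theorem 3.1 (Functional scaling law).** *Suppose Assumptions 2.1 and 2.2 hold and $L^2\le M\le n^A$.*

***(I) Achievability.*** *There is an $M$-bit mini-batch gradient method such that, for every $w^\star\in\Theta$, with probability at least $1-C/L$,*

$$
E(\hat w)\le\Lambda\,\min\big\{M,\ \mathsf D(L^{-4/\alpha},\,\Lambda)\big\}^{-\alpha}.
$$

***(II) Converse.*** *For every $M$-bit learner there is $w^\star\in\Theta$ such that, with probability at least $1-C/n$,*

$$
E(\hat w)\ge\Lambda^{-1}\min\big\{M,\ \mathsf D(\Lambda\sqrt M,\,\Lambda^{-1})\big\}^{-\alpha}.
$$

The proof is in Appendices A–C. Both parts use the same process. They differ by a polylogarithmic factor in the price and by a head start of $\Lambda\sqrt M$ features in the converse.

The converse cannot be obtained by bounding the information in the stream, because that information can suffice for a polynomially smaller risk (Remark 4.3). We instead split the likelihood of each sample into two factors. The first is controlled by $\iota_t$. The second oscillates too quickly for a small memory to accumulate it.

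**Remark 3.2 (Relation to prior work).** For Gaussian noise, $\iota_t(r)=r/(r+\sigma_t^2)$. With fixed variances, the law gives the noise-limited exponent $\alpha/(1+\alpha)$ of Zhu et al.

Smoothed Fisher information and the smoothed score come from work on location estimation by Gupta et al. (2022). Compton and Schramm (2026) give efficient algorithms for finite-dimensional regression with hidden variances. Part (I) is in the spirit of these works.

Part (II) builds on the truncation and high-moment method of Raz (2017) and Garg et al. (2018), which Garg et al. (2021) extended to noisy parities. For Gaussian regression, Sharan et al. (2019) and OpenAI (2026) show that subquadratic memory costs extra samples at high precision, with a logarithmic overhead in the latter work. The new ingredient here is the likelihood factorization. It handles general noise laws and yields polynomial separations at the threshold attained by the algorithm.

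### 3.2 Finite-dimensional consequences

**Corollary 3.3 (Two one-pass thresholds).** *Let $x_t\sim\mathcal N(0,I_d)$ with $L^4\le d\le n$. Let $M\le d^2/L^3$ and $n^{-A}\le\sigma\le1$. In each case below, every $M$-bit learner has the stated risk with probability at least $1-C/n$ on some target of norm at most one.*

1. *The noise is $\rho\,\mathcal N(0,\sigma^2)+(1-\rho)\,\mathcal N(0,1)$ and $\rho n\le d^{3/4}n^{1/4}/L^9$. Then $E(\hat w)\ge d/(nL^{11})$.*
2. *The noise is $\rho K+\mathcal N(0,\sigma^2)$, where $\Pr(K=k)\propto\varphi_1(\rho k)$ on $\mathbb Z$. Also $\sigma\le\rho\le L^{-3}$ and $n\le d/(\rho^2L^{14})$. Then $E(\hat w)\ge\rho^2$.*

The proof is in Appendix D. In both cases a fraction of order $\rho$ of the labels has error of order $\sigma$. Compton and Schramm (2026) conjecture a computational barrier near $\rho n=d^{3/4}n^{1/4}$, and Diakonikolas et al. (2025) conjecture one at $n=d/\rho^2$. Both papers give statistical-query evidence. The corollary establishes these thresholds for subquadratic memory. It does not settle them for polynomial time.

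## 4 Optimal Data Schedule

### 4.1 The best order for a given corpus

Define the *supply ratio* $S(d):=d^{-1}\sum_t\iota_t(d^{-\alpha})$. It does not depend on the order.

**Corollary 4.1 (The first shortage determines the risk).** *In the setting of Theorem 3.1, with the same probability guarantees:*

1. *If $S(d)\le\Lambda^{-2}$ for some $d\ge\Lambda\sqrt M$, then in every order, every $M$-bit learner has risk at least $d^{-\alpha}/\Lambda$ on some target.*
2. *Suppose $S(d')\ge\Lambda^2$ for all $d'\in[L^{-4/\alpha},d]$, and the stream consists of $\lceil L^2\rceil$ rounds of identical composition. Then the gradient method has risk at most $\Lambda\min\{M,d\}^{-\alpha}$.*

The proof is in Appendix D. Even interleaving therefore reaches the first shortage of usable information. A shortage above the head start stops every learner, however large the supply at later levels.

### 4.2 Critical mass

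Let $\sigma_{\rm bad}=1$ and $\sigma_{\rm good}=n^{-A}$, with $A\ge\max\{2,\alpha\}$. Fix $a,\gamma_{\rm cur}\in(0,1)$. The stream contains two corpora:

- **Curated:** $\lfloor n^{\gamma_{\rm cur}}\rfloor$ samples with noise $\mathcal N(0,\sigma_{\rm good}^2)$.
- **Raw:** all other samples, with noise $\rho\,\mathcal N(0,\sigma_{\rm good}^2)+(1-\rho)\,\mathcal N(0,1)$ and $\rho=n^{-a}$.

Let $M=\lfloor n^{\gamma_{\rm mem}}\rfloor$, and define

$$
\gamma_{\rm raw}:=\frac1{1+\alpha},\qquad
\gamma_{\rm crit}:=\frac{4a-2}{\alpha-2},\qquad
\gamma_{\rm clean}:=1-a .
$$

An order has *exponent $\gamma$* if the best worst-case risk of an $M$-bit learner is $n^{-\alpha\gamma+o(1)}$, with upper and lower bounds holding with probability $1-o(1)$.

**Theorem 4.2 (Critical mass of curated data).**

***(I) Order-free regime ($s\beta<2$).*** *Let $\gamma:=\max\{\gamma_{\rm cur},\gamma_{\rm raw},\min\{\gamma_{\rm crit},\gamma_{\rm clean}\}\}$. If $\gamma\le\gamma_{\rm mem}\le2\gamma$, then every order has exponent $\gamma$.*

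***(II) Catalytic regime ($s\beta>2$).*** *Suppose*

$$
\frac{3\alpha}{4(1+\alpha)}<a<\frac{\alpha}{2+\alpha},
$$

*which is equivalent to $\gamma_{\rm raw}<\gamma_{\rm crit}<\gamma_{\rm clean}$. Suppose also that $\gamma_{\rm crit}<\gamma_{\rm mem}<2\gamma_{\rm crit}$ and $\gamma_{\rm cur}<\gamma^\star:=\min\{\gamma_{\rm mem},\gamma_{\rm clean}\}$.*

1. ***Below the critical mass.*** *If $\gamma_{\rm cur}<\gamma_{\rm crit}$, every order attains $\max\{\gamma_{\rm cur},\gamma_{\rm raw}\}$. No order exceeds $\max\{\gamma_{\rm cur},\gamma_{\rm raw},\gamma_{\rm mem}/2\}<\gamma_{\rm crit}$.*
2. ***Above it, placed last.*** *If $\gamma_{\rm cur}>\gamma_{\rm crit}$ and the curated corpus follows the raw corpus, the exponent is $\gamma_{\rm cur}$.*
3. ***Above it, placed earlier.*** *Suppose $\gamma_{\rm cur}>\gamma_{\rm crit}$, and some prefix contains a constant fraction of the curated corpus while omitting a constant fraction of the raw corpus. Then the exponent is $\gamma^\star$, and no order does better.*

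The proof is in Appendix D. For an example, take $s=\beta=2$, as in the noise-limited simulations of Zhu et al. With $\rho=n^{-5/8}$ and $M=\lfloor n^{2/5}\rfloor$, the critical mass is $n^{1/4}$.

| Curated samples | Placement | Optimal risk, up to $n^{o(1)}$ |
|---|---|---|
| $n^{0.24}$ | any | $n^{-0.96}$ |
| $n^{0.26}$ | last | $n^{-1.04}$ |
| $n^{0.26}$ | first, middle, or evenly interleaved | $n^{-1.5}$ |

**Remark 4.3 (Unlimited memory).** In regime (II), a learner that stores the raw corpus attains $\gamma_{\rm clean}$ with no curated data (Appendix D). The critical mass is therefore a consequence of limited resources.

### 4.3 Interpreting the critical mass

**Quality depends on the learner.** For $\sigma_{\rm good}^2\le r\le1$, a raw sample has

$$
\iota_{\rm raw}(r)\asymp r+\frac{\rho^2}{\rho+\sqrt r}. \tag{2}
$$

The first term is what the square loss extracts, and it falls as the model improves. The second comes from the excess of small residuals among clean samples, and it rises. The gradient method exploits this excess by emphasizing small residuals, as self-paced learning does (Kumar et al., 2010).

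**Why the threshold is $s\beta=2$.** Passing level $d$ requires information of order $d$. While $\sqrt r>\rho$, the second term of (2) grows like $d^{\alpha/2}$. If $\alpha>2$, supply grows faster than demand, so learning sustains itself once it passes $n^{\gamma_{\rm crit}}$. Seeded reconstruction in compressed sensing shows an analogous effect (Krzakala et al., 2012).

**Why late placement fails.** Raw data read before that level is nearly uninformative, and the learner cannot retain enough of it for later use. With the curated corpus last, the exponent is that of the curated corpus alone. Feng et al. (2026) find a different benefit of early exposure, based on specialized features. Here both corpora have the same features and the same target.

## 5 Conclusion

For one-pass learners with bounded memory, the value of a sample is the Fisher information that survives smoothing at the current error. This gives a functional scaling law for every order, together with a converse that applies to all such learners. For hidden two-level quality, the law shows that a small curated corpus can unlock a polynomially larger supply of clean data. It must exceed a critical size and arrive before the raw corpus is exhausted.

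## Limitations

**Model.** The features are Gaussian with known covariance. The noise is independent of the features and its law is known. The polynomial separations use quality parameters that vary polynomially with $n$. We make no empirical claim about language models.

**Sharpness.** The results are asymptotic and the logarithmic factors are not optimized. The two parts of Theorem 3.1 need not match when the head start or the change of price carries the process past a shortage. We do not determine the exact memory at which the critical mass disappears.

**Access to data.** The order is fixed in advance and each sample is presented once. Multiple passes are not covered.

## References

- M. Anthony and J. Shawe-Taylor. 1993. A result of Vapnik with applications. *Discrete Applied Mathematics* 47.
- W. Beckner. 1975. Inequalities in Fourier analysis. *Annals of Mathematics* 102.
- S. Bobkov and G. Chistyakov. 2015. Entropy power inequality for the Rényi entropy. *IEEE Trans. Inf. Theory* 61.
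- S. Compton and T. Schramm. 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, and A. Pensia. 2025. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.
- L. Feng, G. Ghosal, J. Springer, Z. Zhong, and A. Raghunathan. 2026. Early data exposure improves robustness to subsequent fine-tuning. arXiv:2605.12705.
- S. Garg, P. Kothari, P. Liu, and R. Raz. 2021. Memory-sample lower bounds for learning parity with noise. *RANDOM*.
- S. Garg, R. Raz, and A. Tal. 2018. Extractor-based time-space lower bounds for learning. *STOC*.
- D. Guo, Y. Wu, S. Shamai, and S. Verdú. 2011. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.
- S. Gupta, J. Lee, E. Price, and P. Valiant. 2022. Finite-sample maximum likelihood estimation of location. *NeurIPS*.
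- F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová. 2012. Statistical-physics-based reconstruction in compressed sensing. *Physical Review X* 2.
- M. P. Kumar, B. Packer, and D. Koller. 2010. Self-paced learning for latent variable models. *NeurIPS*.
- B. Li, F. Chen, Z. Huang, L. Wang, and L. Wu. 2025. Functional scaling laws in kernel regression: loss dynamics and learning rate schedules. *NeurIPS*.
- J. Li and D. Zou. 2026. Learning with synthetic data via SGD in high-dimensional linear regression. arXiv:2609.09572.
- H. McKean. 1966. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Arch. Rational Mech. Anal.* 21.
- OpenAI. 2026. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
- R. Raz. 2017. A time-space lower bound for a large class of learning problems. *FOCS*.
- V. Sharan, A. Sidford, and G. Valiant. 2019. Memory-sample tradeoffs for linear regression with small error. *STOC*.
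- H. Wen, K. Luo, T. Yan, W. Chen, and K. Lyu. 2026. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348.
- Z. Zhu, X. Wang, S. Wu, J. Fu, and X. Liu. 2026. How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698.

## A Two Fourier Lemmas

In Appendices A and B, $B\ge1$ is a fixed constant. We write $\mathrm{negl}$ for a quantity of absolute value at most $e^{-cL^2}$. Multiplication by a fixed power of $n$ preserves this property.

Fix $h\in[n^{-B},1]$, and put $u:=h/L$ and $\Omega:=1/u$. Let $\hat f(\omega):=\int f(z)e^{i\omega z}dz$. A probability law $f$ on $\mathbb R$ is *$h$-smooth* if

$$
\int_{|\omega|>\Omega}|\hat f(\omega)|\,d\omega\le\Omega e^{-c_0L^2},\qquad c_0:=\frac1{8\pi e^7}.
$$

Such a law has a bounded density. Every $\varphi_v$ with $v\ge h^2$ is $h$-smooth.

**Lemma A.1 (Spread measures have smooth projections).** *Let $D\ge L^2$. Let $\mu$ be a probability measure on a Euclidean space whose marginal on some $D$ coordinates has density at most $(e^2\sqrt D/h)^D$. With probability at least $1-e^{-D/2}$ over a standard Gaussian $x$, the law $f_x$ of $\langle\theta,x\rangle$ under $\theta\sim\mu$ is $h$-smooth.*

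*Proof.* Let $m:=\lceil\pi e^7D/L^2\rceil$ and $X:=\sum_{i\le m}(\theta_i-\theta_i')$, with all $2m$ vectors drawn independently from $\mu$. Let $g$ and $g_X$ be the marginal densities of $\theta$ and $X$ on the $D$ coordinates.

Let $\mathcal F$ be the Fourier transform with kernel $e^{-2\pi i\langle\cdot,\cdot\rangle}$. Beckner (1975) proved that, for conjugate exponents $1<a\le2\le b$,

$$
\|\mathcal Fg\|_b\le(a^{1/a}/b^{1/b})^{D/2}\|g\|_a .
$$

Take $b=2m$. Since $a^{b-1}\le e$ and $\|g\|_a^b\le\|g\|_\infty$,

$$
\|g_X\|_\infty\le\int|\mathcal Fg|^{2m}\le\Big(\frac e{2m}\Big)^{D/2}\|g\|_\infty .
$$

This is a known Rényi entropy power bound; compare Bobkov and Chistyakov (2015). It follows that

$$
\mathbb E_x|\hat f_x(\omega)|^{2m}=\mathbb E\,e^{-\omega^2\|X\|^2/2}
\le\Big(\frac{2\pi}{\omega^2}\Big)^{D/2}\|g_X\|_\infty
\le\Big(\frac{\Omega}{e|\omega|}\Big)^D .
$$

Put $\eta:=D/(2m)\ge2c_0L^2$. By Minkowski's inequality, $\int_{|\omega|>\Omega}|\hat f_x|$ has $2m$-th moment at most $(\Omega e^{-\eta})^{2m}$. By Markov's inequality, it exceeds $\Omega e^{-\eta/2}$ with probability at most $e^{-\eta m}=e^{-D/2}$. ∎

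**Lemma A.2 (Likelihood factorization).** *Let $p$ satisfy Assumption 2.2, and put $\iota:=u^2\mathcal I(p*\varphi_{u^2})$. There are a positive probability density $\bar q$ and a function $W:\mathbb R^2\to(0,n^C]$ with the following properties.*

1. *For every $h$-smooth $f$ and every $y$, we have $\int f(z)W(z,y)\,dz\le1+\mathrm{negl}$.*
2. *Let $z\sim\mathcal N(0,v)$ with $h^2\le v\le4Bh^2$, and let $y=z+\xi$ with independent $\xi\sim p$. Put*
$$
\ell:=\log\frac{p(y-z)}{\bar q(y)W(z,y)},\qquad \mathcal E:=\{|z|\le Lh,\ |y|\le n^{A+4}\}.
$$
*Then $\Pr(\mathcal E^c)\le n^{-3}$ and $\mathbb E[e^{\ell/L^2}\mathbf 1_{\mathcal E}]\le1+CL^8\iota+Cn^{-3}$.*

*Proof.* **Step 1: construction.** Let $q:=p*\varphi_{u^2}$. Let $\bar q$ be the mixture that gives weight $1-n^{-3}$ to $q$ and weight $n^{-3}$ to the uniform density on $[-n^{A+4},n^{A+4}]$.

Let $\chi:=\mathbf 1_{[-2Lh,2Lh]}*\varphi_{2u^2}$. Then $0<\chi<1$, and $\chi=1-\mathrm{negl}$ on $[-Lh,Lh]$. Write $\Pi_\Omega$ for the orthogonal projection onto frequencies in $[-\Omega,\Omega]$. Define

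$$
R_y(z):=\chi(z)\Big(\frac{p(y-z)}{q(y)}-1\Big),\qquad
\bar R_y:=\Pi_\Omega R_y,\qquad
\epsilon(y):=\frac1{2\pi}\int_{-2\Omega}^{2\Omega}|\hat R_y| .
$$

Both $|\bar R_y|$ and $|\Pi_{2\Omega}R_y|$ are at most $\epsilon(y)$ everywhere.

Let $\mathcal G:=\{y:\epsilon(y)\le\frac12,\ q(y)\ge n^{-A-8}\}$. Set $W:=1$ for $y\notin\mathcal G$, and

$$
W(z,y):=\frac{(1+R_y(z))(1-\bar R_y(z))}{1+\epsilon(y)^2}\qquad\text{for }y\in\mathcal G.
$$

For $y\in\mathcal G$, the norms $\|R_y\|_1,\|R_y\|_2,\|R_y\|_\infty$ are at most $n^C$, and $1+R_y\ge1-\chi>0$. Hence $0<W\le n^C$.

**Step 2: cancellation.** Fix $y\in\mathcal G$ and drop the subscript. For $h$-smooth $f$, the function $f_1:=f-\Pi_\Omega f$ is uniformly negligible. By Plancherel's theorem,

$$
\int f(R-\bar R)=\int f_1R=\mathrm{negl}.
$$

The product $(\Pi_\Omega f)\bar R$ has frequencies in $[-2\Omega,2\Omega]$. Therefore

$$
\int f\bar RR=\int f\bar R\,\Pi_{2\Omega}R+\int f_1\bar R\,(R-\Pi_{2\Omega}R).
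$$

The two terms are bounded in absolute value by $\epsilon^2$ and $\|f_1\|_\infty\|R\|_2^2$. Thus

$$
\Big|\int f(1+R)(1-\bar R)-1\Big|\le\epsilon^2+\mathrm{negl}, \tag{3}
$$

which proves the first property.

**Step 3: the size of $\epsilon$.** Completing the square shows that $\chi(z)e^{i\omega z}=(\varphi_{u^2}*k_\omega)(z)$, where

$$
k_\omega(t):=e^{\omega^2u^2+2i\omega t}\int_{-2Lh}^{2Lh}\varphi_{u^2}(t-a)e^{-i\omega a}\,da .
$$

Consequently,

$$
\hat R_y(\omega)=\int k_\omega(t)\Big(\frac{q(y-t)}{q(y)}-1\Big)dt .
$$

Let $T$ be the sum of a uniform variable on $[-2Lh,2Lh]$ and an independent $\mathcal N(0,u^2)$ variable. For $|\omega|\le2\Omega$, the function $|k_\omega|$ is at most $4e^4Lh$ times the density of $T$. Hence

$$
\epsilon(y)\le CL^2\,\mathbb E_T\Big|\frac{q(y-T)}{q(y)}-1\Big|\le CL^2\big(2\sqrt{\delta(y)}+\delta(y)\big),
$$

where $\delta(y):=\mathbb E_T\big(\sqrt{q(y-T)/q(y)}-1\big)^2$. It follows that $\min\{1,4\epsilon^2\}\le CL^4\delta$. By (1) and $\mathbb ET^2\le CL^4u^2$, we have $\int q\delta\le CL^4\iota$.

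Splitting at $|y|=n^{A+4}$ and using the first-moment bound shows that $\{q<n^{-A-8}\}$ has $q$-mass at most $4n^{-4}$. Let $\bar\epsilon$ equal $\epsilon$ on $\mathcal G$ and $1$ elsewhere. Then

$$
\int q\,\bar\epsilon^2\le CL^8\iota+n^{-3}. \tag{4}
$$

The true density of $y$ is $q*\varphi_{v-u^2}$, a mixture of shifts of $q$. Each shift satisfies $q(y-a)\le2q(y)+2(\sqrt{q(y-a)}-\sqrt{q(y)})^2$. So (1) and (4) give

$$
\mathbb E\,\bar\epsilon(y)^2\le CL^8\iota+2n^{-3}. \tag{5}
$$

**Step 4: the exponential moment.** The bound on $\Pr(\mathcal E^c)$ follows from Gaussian tails and Markov's inequality. Now work on $\mathcal E$.

If $y\notin\mathcal G$, then $\ell\le\log(2n^{2A+7})\le L^2$. If $y\in\mathcal G$, the inequality $1+R_y\ge\chi\,p(y-\cdot)/q(y)$ gives $\ell\le\bar R_y(z)+2\epsilon^2+2n^{-3}$. Combining the cases,

$$
e^{\ell/L^2}\mathbf 1_{\mathcal E}\le1+L^{-2}\bar R_y(z)\mathbf 1_{\mathcal G}(y)+C\bar\epsilon(y)^2+Cn^{-3}. \tag{6}
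$$

It remains to bound the mean of the linear term. The joint density $\varphi_v(z)p(y-z)$ differs from $\varphi_v(z)q(y)(1+R_y(z))$ by at most $2\int\varphi_v(1-\chi)=\mathrm{negl}$ in total mass. Apply (3) with $f=\varphi_v$ and integrate against $q$ over $\mathcal G$. This gives

$$
\mathbb E[\bar R_y(z)\mathbf 1_{\mathcal G}]
\le\Pr(y\in\mathcal G)-\int_{\mathcal G}q+\int_{\mathcal G}q\,\epsilon^2+\mathrm{negl}
\le\int q\,\bar\epsilon^2+\mathrm{negl}.
$$

Together with (4)–(6), this proves the second property. ∎

## B Proof of Theorem 3.1(II)

**Proposition B.1 (Stagewise barrier).** *Split the stream into consecutive, possibly empty stages $T_1,\dots,T_J$. Let $D_j=2^{j-1}D_1\le n^B$ be integers, and let $h_j\in[n^{-B},1]$ satisfy $\sum_{i\ge j}h_i^2\le Bh_j^2$. Suppose Assumption 2.2 holds and*

$$
D_1\ge L^4,\qquad M\le\frac{D_1^2}{L^3},\qquad
\sum_{t\in T_j}\iota_t(h_j^2/L^2)\le\frac{D_j}{L^{11}}\quad\text{for every }j.
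$$

*Let $w^\star$ contain disjoint, independent coordinate blocks $\theta^1,\dots,\theta^J$, with $\theta^j$ uniform on $[h_j/\sqrt{D_j},\,2h_j/\sqrt{D_j}]^{D_j}$. Let its other coordinates be fixed. Then every $M$-bit learner satisfies $\|\hat w-w^\star\|>h_J/32$ with probability at least $1-C/n$.*

*Proof.* Condition on the learner's randomness, so that it is deterministic. Write $\theta=(\theta^1,\dots,\theta^J)$, and let $j(t)$ be the stage containing $t$.

**Step 1: a reference process.** For $t\in T_j$, put $z_t:=\langle\theta^{\ge j},x_t\rangle$ and $\bar y_t:=y_t-\langle w^\star-\theta^{\ge j},x_t\rangle$. Under the true law $P_\theta$, we have $\bar y_t=z_t+\xi_t$, and $z_t$ is Gaussian with variance in $[h_j^2,4Bh_j^2]$.

Apply Lemma A.2 to $(p_t,h_j)$. Write $\bar q_t$ for the resulting density, and $W_t,\ell_t,\mathcal E_t$ for the other objects evaluated at $(z_t,\bar y_t)$.

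Let $Q_\theta$ be the law of independent samples in which $x_t$ is standard Gaussian and $\bar y_t\sim\bar q_t$ is independent of $x_t$. Through the end of stage $j$, this law depends on $\theta$ only through $\theta^{<j}$. On the first $t$ samples,

$$
\frac{dP_\theta}{dQ_\theta}=\exp\Big(\sum_{i\le t}\ell_i\Big)\prod_{i\le t}W_i. \tag{7}
$$

Let $\mathcal A_t:=\{\sum_{i\le t}\ell_i\le D_{j(t)}/10\}$. For $t\in T_j$, Lemma A.2 and Markov's inequality give

$$
P_\theta\Big(\mathcal A_t^c\cap\bigcap_{i\le t}\mathcal E_i\Big)\le\exp\Big(-\frac{D_j}{10L^2}+\frac{CD_j}{L^3}+1\Big)=\mathrm{negl}.
$$

Thus all the events $\mathcal A_t$ hold with probability at least $1-C/n$.

**Step 2: truncation.** Set $F_0:=1$. For each state $\nu$, define recursively

$$
G_t(\theta,\nu):=\mathbb E_{Q_\theta}\big[F_{t-1}(\theta,V_{t-1})W_t\,\big|\,V_t=\nu\big],\qquad
F_t:=G_t\,\mathbf 1\{G_t\le e^{D_{j(t)}}\}.
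$$

Both are zero at states of probability zero. Let $\tau$ be the first $t$ with $G_t(\theta,V_t)>e^{D_{j(t)}}$.

Given $V_{t-1}$, the pair $(W_t,V_t)$ is independent of the earlier samples under $Q_\theta$. Induction therefore gives

$$
G_t(\theta,V_t)=\mathbb E_{Q_\theta}\Big[\mathbf 1\{\tau\ge t\}\prod_{i\le t}W_i\,\Big|\,V_t\Big]. \tag{8}
$$

The same identity holds for $F_t$ with $\{\tau>t\}$ in place of $\{\tau\ge t\}$.

**Step 3: one test function.** Fix a stage $j$ and the blocks $\theta^{<j}$. Put $D:=D_j$ and $k:=D/L^2$. Let $\pi$ be the prior of $\theta^{\ge j}$. Let $Q$ be the reference law through this stage, which does not depend on $\theta^{\ge j}$.

Fix a function $g$ with $0\le g\le e^D$ and $\int g\,d\pi\le1$. Put

$$
Y_t:=\int G_t(\cdot,V_t)\,g\,d\pi,\qquad \tilde Y_t:=\int F_t(\cdot,V_t)\,g\,d\pi .
$$

Then $\tilde Y_t\le Y_t$. Just before the stage begins, $F\le e^{D/2}$, so $\tilde Y\le e^{D/2}$. For $t\in T_j$, conditional Jensen gives

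$$
\mathbb E_QY_t^k\le\mathbb E_Q\Big(\int F_{t-1}(\cdot,V_{t-1})\,W_t\,g\,d\pi\Big)^k .
$$

Condition on $V_{t-1}$. If $\tilde Y_{t-1}\le1$, the inner integral is at most $n^C$. Otherwise it equals $\tilde Y_{t-1}\int W_t\,d\mu$, where

$$
d\mu:=F_{t-1}\,g\,d\pi/\tilde Y_{t-1}\le e^{2D}d\pi .
$$

The probability measure $\mu$ satisfies Lemma A.1 on block $j$, and $x_t$ is independent of it. Lemmas A.1 and A.2 give

$$
\mathbb E_Q\Big[\Big(\int W_t\,d\mu\Big)^k\,\Big|\,V_{t-1}\Big]\le(1+\mathrm{negl})^k+e^{-D/2}n^{Ck}\le1+\frac1n .
$$

Hence $\mathbb E_QY_t^k\le(1+1/n)\,\mathbb E_Q\tilde Y_{t-1}^k+n^{Ck}$. Iterating within the stage,

$$
\mathbb E_QY_t^k\le e\,\big(e^{kD/2}+n^{Ck+1}\big)\le e^{0.6kD}. \tag{9}
$$

**Step 4: the memory bound.** Fix $t\in T_j$. For each state $\nu$, let

$$
U_\nu:=\{\theta^{\ge j}:G_t(\theta,\nu)>e^D\},\qquad
g_\nu:=\frac{\mathbf 1_{U_\nu}}{\max\{\pi(U_\nu),e^{-D}\}} .
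$$

Each $g_\nu$ is admissible in Step 3. Put $X:=\int G_t(\cdot,V_t)\,g_{V_t}\,d\pi$. Sum (9) over the $2^M$ states and use $M\le kD/L$. This gives $\mathbb E_QX^k\le e^{0.7kD}$.

The truncated mass $\int_{U_{V_t}}G_t(\cdot,V_t)\,d\pi$ equals $e^{-D}X$ if $\pi(U_{V_t})\le e^{-D}$. Otherwise it is at most $X$, and $X\ge e^D$. In either case it is at most $e^{-D}X+e^{-4D}X^5$. Since $k\ge5$, its expectation is at most $2e^{-0.3D}$.

Average over $\theta^{<j}$ and use (7) and (8). Under the true joint law,

$$
\Pr(\tau=t,\ \mathcal A_t)\le e^{0.1D}\cdot2e^{-0.3D}=\mathrm{negl}.
$$

Thus $\tau>n$ and $\mathcal A_n$ hold together with probability at least $1-C/n$.

**Step 5: the final error.** A ball of radius $b$ in $\mathbb R^D$ has volume at most $(2\pi eb^2/D)^{D/2}$. Under the prior, every fixed $w$ therefore satisfies

$$
\Pr(\|w-w^\star\|\le h_J/32)\le(\sqrt{2\pi e}/32)^{D_J}\le e^{-2D_J}, \tag{10}
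$$

even conditionally on $\theta^{<J}$. Under the reference law, $\hat w$ is independent of $\theta^J$ given $\theta^{<J}$. Since $F_n\le e^{D_J}$, equations (7), (8) and (10) give

$$
\Pr\big(\tau>n,\ \mathcal A_n,\ \|\hat w-w^\star\|\le h_J/32\big)\le e^{0.1D_J}\,e^{D_J}\,e^{-2D_J}=\mathrm{negl}.\qquad∎
$$

*Proof of Theorem 3.1(II).* Let $d_1=\Lambda\sqrt M,\dots,d_J$ be the levels visited at price $\Lambda^{-1}$, and let $T_j$ be the samples read at level $d_j$. Since $\iota_t\le1$, stage $j$ carries usable information at most $d_j/\Lambda+1\le2d_j/\Lambda$. Also $d_J\le\max\{d_1,2\Lambda n\}$. Set

$$
h_j:=Ld_j^{-\alpha/2},\qquad D_1:=\lfloor(2^{3+\alpha}L^2)^{-1/\alpha}d_1\rfloor .
$$

The choice of $\Lambda$ ensures all hypotheses of Proposition B.1.

Place block $j$ on coordinates $D_j+1,\dots,2D_j$, and set $w_i^\star=i^{-(1+\alpha)/2}$ elsewhere. Then $w^\star\in\Theta$, because $4h_j^2/D_j\le(2D_j)^{-1-\alpha}$. The proposition gives risk at least $h_J^2/1024\ge d_J^{-\alpha}$.

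For the term involving $M$, use a single block with $D=M$ and $h^2=2^{-3-\alpha}M^{-\alpha}$. A deterministic learner has at most $2^M$ outputs. By (10), its risk is at most $h^2/1024$ with probability at most $2^Me^{-2M}\le1/n$.

Choose the prior that gives the stronger bound. Averaging over it yields a fixed target. ∎

## C Proof of Theorem 3.1(I)

**Step 1: the method.** At level $d=2^jL^{-4/\alpha}$, put $N:=2^j$ and $r:=d^{-\alpha}=L^4N^{-\alpha}$. The samples read at this level form one batch. The method starts at $w=0$ and makes one update per completed batch. It stops if $N>M/L^2$. Since $\iota_t\le1$, every completed batch has $N\le n$, and there are $O(L)$ updates.

Discard samples with $\iota_t(r)<n^{-2}$. The rest of a completed batch satisfies $\sum_t\iota_t(r)\ge L^5N/2$.

For a retained sample and $v>0$, let $q:=p_t*\varphi_v$ and $\psi:=-q'/q$. Let $\zeta:=\xi_t+\sqrt vZ$, with $Z$ an independent standard Gaussian. Then

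$$
\psi(\zeta)=\frac{\mathbb E[Z\mid\zeta]}{\sqrt v},\qquad
\psi'(\zeta)=\frac{1-\operatorname{Var}(Z\mid\zeta)}v,\qquad
\frac{d}{dv}\mathcal I(q)=-\mathbb E\,\psi'(\zeta)^2 . \tag{11}
$$

The first two identities follow by differentiation. The third is due to McKean (1966). For arbitrary noise laws, it is equivalent to the MMSE derivative formula of Guo et al. (2011).

Between $v=r/2$ and $v=r$, the quantity $\log\mathcal I(q)$ falls by at most $\log(2n^2)\le3L$. By the mean value theorem, there is $v_t\in[r/2,r]$ whose score $\psi_t$ and information $I_t$ satisfy

$$
\mathbb E\,\psi_t'(\zeta)^2\le6LI_t/r,\qquad I_t\ge\iota_t(r)/r .
$$

With fresh standard Gaussians $Z_t$, the update is

$$
w^+:=w+\frac1{\sum_tI_t}\sum_t\psi_t\big(y_t-\langle w,x_t\rangle+\sqrt{v_t}Z_t\big)\,x_{t,\le N}.
$$

We show by induction that $E(w)\le r/L^3$ at the start of each level. This holds initially because $\|w^\star\|^2\le1+1/\alpha\le L$.

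**Step 2: one sample.** Condition on $w$ and drop the index $t$. Let $\Delta:=w^\star-w$ and $b:=\|\Delta\|$. Write $\langle\Delta,x\rangle=bZ'$ with $Z'$ standard Gaussian. The argument of $\psi$ is then $\zeta+bZ'$.

Let $\phi\ge0$ and $0\le b'\le b$, and put $\eta:=b'/\sqrt v$, so that $\eta^2\le2/L^3$. A Gaussian change of variables gives

$$
\begin{aligned}
\mathbb E[(1+Z'^2)\phi(\zeta+b'Z')]
&=\mathbb E\big[\phi(\zeta)(1+Z'^2)e^{\eta ZZ'-\eta^2Z'^2/2}\big]\\
&\le2\,\mathbb E[\phi(\zeta)e^{\eta^2Z^2}]\\
&\le2e\,\mathbb E\phi(\zeta)+\mathrm{negl}\cdot\|\phi(\zeta)\|_2 .
\end{aligned}
$$

The last step splits at $|Z|=L$ and uses Cauchy–Schwarz.

By (11), $\|\psi(\zeta)^2\|_2\le C/r$ and $\|\psi'(\zeta)^2\|_2\le C/r^2$. Since $I\ge n^{-2}/r$, taking $\phi=\psi^2$ and $\phi=(\psi')^2$ yields

$$
\mathbb E[(1+Z'^2)\psi(\zeta+b'Z')^2]\le CI,\qquad
\mathbb E[(1+Z'^2)\psi'(\zeta+b'Z')^2]\le CLI/r. \tag{12}
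$$

By Stein's identity, $\mathbb E[\psi(\zeta+bZ')x_{\le N}]=\tilde I\Delta_{\le N}$, where

$$
\tilde I:=\mathbb E\,\psi'(\zeta+bZ')=\mathbb E[\psi(\zeta)\psi(\zeta+bZ')].
$$

The last equality is integration by parts in $\zeta$. Since $\mathbb E\psi(\zeta)^2=I$, equation (12) gives

$$
|\tilde I-I|\le\sqrt I\int_0^b\|Z'\psi'(\zeta+b'Z')\|_2\,db'\le CIb\sqrt{L/r}\le CI/L .
$$

Also $\mathbb E[x_i^2\mid Z']\le1+Z'^2$ for every $i$, so $\mathbb E\|\psi(\zeta+bZ')x_{\le N}\|^2\le CNI$.

**Step 3: one batch.** The vector $w$ is supported on the first $N$ coordinates. Step 2 therefore gives

$$
\|\mathbb Ew^+-w^\star\|^2\le\frac{Cb^2}{L^2}+\frac{N^{-\alpha}}\alpha\le\frac{Cr}{L^4},\qquad
\mathbb E\|w^+-\mathbb Ew^+\|^2\le\frac{CN}{\sum_tI_t}\le\frac{Cr}{L^5}.
$$

By Markov's inequality, $E(w^+)\le2^{-\alpha}r/(2L^3)$ with probability at least $1-C/L^2$. This is half the bound required at the next level.

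**Step 4: memory and conclusion.** Each coordinate of each normalized summand has second moment at most $C/\sum_tI_t\le CL^4$. With probability at least $1-1/n$, all these coordinates are at most $n^2$ in absolute value.

Round them to multiples of $n^{-\alpha-3}$. Since $w$ is fixed within a batch, rounding changes $w^+$ by at most $n^{-\alpha-1}$ in norm. The slack in Step 3 absorbs this error. The iterate and the running sum occupy $O(NL)\le M$ bits.

A union bound over the $O(L)$ updates proves the induction claim with probability at least $1-C/L$. If the method does not stop early, its risk is at most $\mathsf D(L^{-4/\alpha},\Lambda)^{-\alpha}$. If it stops with $N>M/L^2$, its risk is at most $LN^{-\alpha}\le\Lambda M^{-\alpha}$. ∎

## D Proofs of the Consequences

**Proof of (2).** Let $\rho\le\frac12$ and $\sigma,r\le1$. Put $v:=r+\sigma^2$, $v':=r+1$ and $q:=\rho\varphi_v+(1-\rho)\varphi_{v'}$. We have $q\ge\rho\varphi_v$, $q\ge\varphi_{v'}/2$ and $\varphi_v/\varphi_{v'}\le\sqrt{2/v}$. Hence

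$$
\mathcal I(q)\le2+2\rho^2\int\frac{(\varphi_v')^2}{q}\le2+C\min\{\rho/v,\ \rho^2/v^{3/2}\}.
$$

This proves the upper bound in (2) for every $\sigma\le1$.

For the lower bound, assume $\sigma^2\le r$. First, $\mathcal I(q)\ge1/\operatorname{Var}(q)\ge\frac12$. Next, the function $\phi(y):=ye^{-y^2/(2v)}$ satisfies

$$
\int\phi'\varphi_b=(1+b/v)^{-3/2},\qquad\int\phi^2\varphi_b=b(1+2b/v)^{-3/2}.
$$

Integration by parts and Cauchy–Schwarz give

$$
\mathcal I(q)\ge\frac{(\int\phi'q)^2}{\int\phi^2q}\ge\frac{\rho^2/8}{\rho v+v^{3/2}} .
$$

Since $r\le v\le2r$, the lower bound follows. ∎

**Proof of Corollary 3.3.** Apply Proposition B.1 with $J=1$, $D_1=d$ and $h_1=Lu$.

In case 1, take $u^2=d/(nL^{12})$. Then $\rho^2\le u^3$. The upper bound in (2) gives $n\,\iota(u^2)\le Cnu^2\le d/L^{11}$.

In case 2, take $u=\rho L$ and $v=u^2+\sigma^2$. The smoothed density is proportional to

$$
\varphi_{1+v}(y)\cdot\rho\sum_k\varphi_{v/(1+v)}\Big(\rho k-\frac y{1+v}\Big).
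$$

By Poisson summation, the second factor is $1+\mathrm{negl}$ and has negligible derivative. The Fisher information is therefore at most $2$, and $n\,\iota(u^2)\le2n\rho^2L^2\le d/L^{11}$.

In both cases $\|w^\star\|\le2h_1\le1$, and the risk exceeds $L^2u^2/1024$. ∎

**Proof of Corollary 4.1.** In part 1, the converse process can exceed $d$ only by completing a level $d'\in(d/2,d]$. Monotonicity of Fisher information gives $\iota_t(d'^{-\alpha})\le2^\alpha\iota_t(d^{-\alpha})$. The whole stream supplies at most $2^\alpha d/\Lambda^2<d'/\Lambda$ at that level, so the level is never completed.

In part 2, one full round supplies at least $\Lambda d'$ at every level $d'\le d$. Each such level is therefore completed by the end of the round after the one in which it begins. There are only $O(L)$ such levels. Theorem 3.1 gives both claims. ∎

**Proof of Theorem 4.2.** At level $d=n^x$ with $0\le x\le2$, the curated corpus has supply ratio $\asymp n^{\gamma_{\rm cur}-x}$. By (2), the raw corpus has supply ratio $\asymp n^{\Phi(x)}$, where

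$$
\Phi(x):=\max\Big\{1-(1+\alpha)x,\ \min\big\{1-a-x,\ 1-2a+(\tfrac\alpha2-1)x\big\}\Big\}.
$$

The three affine functions vanish at $\gamma_{\rm raw}$, $\gamma_{\rm clean}$ and $\gamma_{\rm crit}$, respectively. At levels below $1$, every sample has $\iota_t\ge\frac12$.

We use two observations, valid for any fixed $\delta>0$.

- If a corpus has supply ratio at least $n^\delta$ throughout a range of levels, any constant fraction of it carries the achievability process across that range. Indeed, each of the $O(L)$ levels uses at most a fraction $\Lambda n^{-\delta}$ of the corpus, plus one sample.
- If the samples available at a level have supply ratio at most $n^{-\delta}$, the converse process cannot complete that level.

Below, $\varepsilon>0$ is fixed and arbitrarily small.

*Regime (I).* Both $\Phi(x)$ and $\gamma_{\rm cur}-x$ are strictly decreasing, and the larger of their zeros is $\gamma$. In any order, the corresponding corpus carries the achievability process past $n^{\gamma-\varepsilon}$. Corollary 4.1(1) applies at $d=n^{\gamma+\varepsilon}\ge\Lambda\sqrt M$.

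*Regime (II).* Now $\Phi$ is positive on $[0,\gamma_{\rm raw})$ and $(\gamma_{\rm crit},\gamma_{\rm clean})$. It is negative on $(\gamma_{\rm raw},\gamma_{\rm crit})$ and beyond $\gamma_{\rm clean}$. In every order, the achievability process passes $n^{\max\{\gamma_{\rm cur},\gamma_{\rm raw}\}-\varepsilon}$. This proves achievability in cases 1 and 2.

In case 1, apply Corollary 4.1(1) at $d=n^x$ with $x=\max\{\gamma_{\rm cur},\gamma_{\rm raw},\gamma_{\rm mem}/2\}+\varepsilon<\gamma_{\rm crit}$.

In case 2, choose $x$ with $\max\{\gamma_{\rm raw},\gamma_{\rm mem}/2\}<x<\gamma_{\rm crit}$. The raw corpus cannot take the converse process beyond $n^x$. Only curated samples are then available at levels near $n^{\gamma_{\rm cur}+\varepsilon}$, and they cannot complete such a level.

In case 3, the curated samples in the prefix carry the achievability process past $n^{\gamma_{\rm cur}-\varepsilon}$, where $\gamma_{\rm cur}-\varepsilon>\gamma_{\rm crit}$. The remaining raw samples carry it past $n^{\gamma_{\rm clean}-\varepsilon}$. Theorem 3.1(I) gives $\gamma^\star$. The converse, for every order, follows from Corollary 4.1(1) at $n^{\gamma_{\rm clean}+\varepsilon}$ and from the term involving $M$ in Theorem 3.1(II). ∎

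**Proof of Remark 4.3.** Let $N:=\lfloor n^{\gamma_{\rm clean}-\varepsilon}\rfloor$ and $b:=N^{-\alpha/2}$. Since $a<\alpha/(2+\alpha)$, we have $b=o(\rho)$ for small $\varepsilon$. Choose $\hat w\in\mathbb R^N$ to maximize the number of raw samples with $|y_t-\langle w,x_t\rangle|\le b$.

This event has probability at least $c\rho$ at $w=w^\star_{\le N}$. For any $w$, its probability is at most $\rho b/\|w-w^\star\|+b$.

These events form a class of VC dimension $O(N)$. The relative VC inequalities (Anthony and Shawe-Taylor, 1993) state that, with probability $1-o(1)$, each event's probability and empirical frequency are each at most twice the other plus $CNL/n$. Here $NL/n=o(\rho)$. Hence $\|\hat w-w^\star\|\le Cb$. ∎
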